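# Drawing Fair and Representative Committees by Lot in a Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to draw a committee of $k$ out of $n$ agents in a metric space so that every agent serves with probability $k/n$, and no draw under-represents or over-represents any group. Following Jerrett and Anshelevich, we measure the two failures by the axioms PRF and NORP. We show that there is always such a lottery in which every committee satisfies PRF *exactly*, and satisfies NORP with distances relaxed by an absolute constant. Its expected sum cost is at most twice the optimum, which is best possible under PRF. The result comes from a general rounding theorem: any point in the base polytope of any matroid can be rounded in polynomial time, with exact marginals, to a basis satisfying both axioms up to an absolute constant. Thus any stratification of the population is compatible with approximate lower and upper quotas at every location and scale. Our constant is very large, and obtaining exact PRF requires minimum-diameter subsets, which are NP-hard to find in general.

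## 1 Introduction

Citizens' assemblies are chosen by lot, because a lottery can give everyone the same chance to serve. Equal chances make a committee representative on average, but only one committee is ever drawn. For this reason, organizers often divide the population into strata and draw a proportional number of members from each.

Formally, we have a set $N$ of $n$ agents, a pseudometric $d$ on $N$, and a committee size $k\le n$. The cost of a committee $X\subseteq N$ is $\operatorname{cost}(X)=\sum_{v\in N}\sum_{x\in X}d(v,x)$, and OPT is a cheapest committee of size $k$. We write $D(S)$ for the diameter of $S$, and $B(S,t)$ for the agents within distance $t$ of some member of $S$. Each agent has *mass* $p_v=k/n$, so $p(S)=\sum_{v\in S}p_v$ is the number of seats that $S$ deserves.

**Under-representation and over-representation.** Jerrett and Anshelevich (2025) study low-cost committees under two axioms. Proportionally Representative Fairness (PRF), due to Aziz et al. (2023), is a lower quota. Their own No Over-Representation Property (NORP) is the matching upper quota.

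**Definition 1.1.** A committee $X$ satisfies *$\alpha$-PRF* if every nonempty $S\subseteq N$ has $|X\cap B(S,\alpha D(S))|\ge\lfloor p(S)\rfloor$.

**Definition 1.2.** A committee $X$ satisfies *$\beta$-NORP* if every nonempty $S\subseteq X$ has $|S|\le\lceil p(B(S,\beta D(S)))\rceil$.

The exact axioms have $\alpha=1$ and $\beta=1$. We use the form of NORP from Section 3 of their paper, which counts the agents near $S$.

**Drawing by lot.** Call a lottery over committees *equal-chance* if it selects each agent with probability $k/n$. We ask: *can an equal-chance lottery respect its strata and still never over-represent anyone?*

The two axioms behave very differently here. Suppose we repeatedly remove a set of $n/k$ agents of smallest diameter. Any choice of one agent per set satisfies PRF, so PRF can be enforced by stratification. However, Jerrett and Anshelevich give an example in which each of these sets has one member in a tiny central cluster. Independent draws sometimes pick several of these members, which violates NORP by an arbitrarily large factor. Their algorithms for NORP avoid this by disqualifying the agents near each representative, and an equal-chance lottery cannot disqualify anyone.

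### Our Contributions

Our main result (Theorem 5.1) answers the question positively, up to an absolute constant $\beta_0$ in the distances. It allows arbitrary selection probabilities, and an arbitrary matroid in place of the strata. The constant does not depend on $n$, $k$, or the metric.

Using the minimum-diameter sets as strata gives an equal-chance lottery over committees satisfying exact PRF and $\beta_0$-NORP (Theorem 6.1). In particular, the optimal cost factor 2 is compatible with exact PRF and bounded over-representation. The earlier guarantees with factor 2 gave up one of the two axioms entirely. Using prescribed strata gives exact stratum quotas together with both approximate axioms (Theorem 6.2).

| Result | Equal chances | Sum approximation | PRF | NORP | Polynomial time |
|---|---|---|---|---|---|
| Jerrett–Anshelevich | no | 2 | 1 | $\infty$ | special cases |
| Jerrett–Anshelevich | no | 2 | $\infty$ | 1 | yes |
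| Jerrett–Anshelevich | no | $2+2/\alpha$ | $\alpha\ge1$ | 1 | yes |
| Theorem 6.1 | yes | 2 | 1 | $\beta_0$ | special cases |
| Theorem 6.2 (any strata) | yes | 2 | $\beta_0$ | $\beta_0$ | yes |
| Proposition 6.3 | no | 2 | 1 | $\infty$ | yes |

*Table 1: Upper bounds. For lotteries, the axioms hold on every draw and the cost bound holds in expectation.*

Our proof gives $\beta_0=2^{1360}$, so the result is qualitative. We do not know whether both axioms can hold exactly in an equal-chance lottery.

We also give two short complements. Proposition 6.3 answers the question of Jerrett and Anshelevich whether a 2-approximate PRF committee can be found in polynomial time. Appendix A shows that NORP is incompatible with exact metric Justified Representation, which corrects one part of their main theorem.

## 2 Related Work

Proportional fairness in metric spaces was introduced by Chen et al. (2019). See Kellerhals and Peters (2024) for the relations between its variants, and Cookson, Deltl and Oh (2026) for recent work. Ebadian and Micha (2025) give an equal-chance lottery whose committees are all in an approximate core. It forms fractional groups greedily and draws one agent from each, and our Lemma 4.2 is their construction with minimum-diameter groups. These results concern under-representation. Baychkov et al. (2026) study over-representation for approval ballots.

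When the agents form separate parties, our question becomes randomized apportionment, where Grimmett (2004) obtains exact marginals and both quotas. Budish et al. (2013) obtain them for two laminar families of sets at once. The balls of a metric space are not laminar, and our theorem can be read as replacing one of their families by these balls. Survey statisticians pursue a similar aim through spatially balanced sampling (Grafström, Lundström and Schelin, 2012).

General methods for rounding matroid bases under side constraints lose either a factor that grows with the number of constraints (Chekuri, Vondrák and Zenklusen, 2010), or an additive term that grows with the number of constraints per element (Király, Lau and Singh, 2008; Bansal, 2019). We use their framework of iterated rounding, but NORP tolerates neither loss. One extra seat in an isolated cluster can violate it by an arbitrarily large factor.

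The part of NORP that concerns pairs is related to independent transversals. Aharoni, Berger and Ziv (2007) show that a graph of maximum degree $\Delta$, partitioned into blocks of size $2\Delta$, has a lottery over independent transversals with uniform marginals. Graf, Harris and Haxell (2021) give algorithms for slightly larger blocks. Our problem also has quotas on larger sets at all scales.

## 3 Model and Techniques

Definitions 1.1 and 1.2 make sense for any $p\in[0,1]^N$ with $p(N)=k$, and Section 5 works in this generality. The *base polytope* of a matroid is the convex hull of the indicator vectors of its bases. A family of sets is *laminar* if any two members are nested or disjoint. For running times, inputs are rational and matroids are given by independence oracles.

We use two standard facts.

1. The base polytope is described by $y\ge0$, $y(A)\le\operatorname{rank}(A)$ for all $A$, and $y(N)=\operatorname{rank}(N)$. At any of its points, the tight rank constraints are spanned by those of a chain of tight sets ending in $N$ (see Király, Lau and Singh, 2008).
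2. Over a base polytope with polynomially many extra inequalities, one can find an optimal vertex for a linear objective, and write a given point as a convex combination of vertices, in polynomial time (Grötschel, Lovász and Schrijver, 1988).

**Techniques.** Consider balls of increasing radius around an agent. If their mass keeps growing, it is enough to control the number of representatives up to a constant *factor*, since a larger ball absorbs the error. We get such control from a conflict graph and from disjoint groups that must each receive a seat. If the mass stops growing, we need exact quotas. We show that the places where this happens form a laminar family with well-separated boundaries.

The difficulty is to enforce all of this together with the matroid. We protect the conflict graph by one inequality per agent, but omit the inequalities of a maximal independent set $I$. This leaves $|I|$ degrees of freedom, which turn out to pay for every other constraint.

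## 4 Basic Compatibility of Lotteries, Low Cost, and Fairness

Equal chances already imply low cost, by a standard averaging argument. Let $a_X(v)=\sum_{x\in X}d(v,x)$.

**Lemma 4.1.** *Let $X$ be drawn from an equal-chance lottery. For every committee $O$ and every monotone symmetric norm, $\mathbb E\|a_X\|\le2\|a_O\|$. In particular, $\mathbb E\operatorname{cost}(X)\le2\operatorname{cost}(\mathrm{OPT})$.*

*Proof.* Averaging the triangle inequality over $O$ gives $a_X(v)\le a_O(v)+\frac1k\sum_{x\in X}a_O(x)$. The last term does not depend on $v$, and its expectation is the mean $\bar a$ of $a_O$. Hence $\mathbb E\|a_X\|\le\|a_O\|+\|\bar a\mathbf 1\|$. The vector $\bar a\mathbf 1$ is an average of permutations of $a_O$, so its norm is at most $\|a_O\|$. ∎

Next we express PRF as a matroid constraint, without assuming that $k$ divides $n$.

**Lemma 4.2.** *There is a matroid of rank $k$ whose base polytope contains $p=(k/n)\mathbf 1$, and all of whose bases satisfy PRF.*

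*Proof.* Give each agent a budget of $k/n$. For $i=1,\dots,k$, choose a set $P_i$ of smallest diameter among those with remaining budget at least 1, and charge its members a total of 1.

Take the transversal matroid whose bases are the systems of distinct representatives of $P_1,\dots,P_k$. The charges form a fractional matching that saturates every $P_i$ and puts load $k/n\le1$ on every agent. By integrality of the bipartite matching polytope, $p$ lies in the base polytope.

Fix a nonempty set $S$. The diameters $D(P_i)$ are nondecreasing. Once all the sets with $D(P_i)\le D(S)$ have been chosen, $S$ has budget less than 1. These sets have therefore charged $S$ more than $p(S)-1$, so at least $\lfloor p(S)\rfloor$ of them meet $S$. Their representatives lie in $B(S,D(S))$. ∎

One matroid is the most that can be combined with NORP.

**Proposition 4.3.** *The quotas of two stratifications can be incompatible with $\beta$-NORP for every $\beta$.*

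*Proof.* Let $n=4$ and $k=2$, with stratifications $\{1,2\},\{3,4\}$ and $\{1,3\},\{2,4\}$. Only $\{1,4\}$ and $\{2,3\}$ meet the quotas. Put agents 1 and 4 at one point, and agents 2 and 3 at another. Both committees place two representatives at a point of mass 1. ∎

## 5 Main Result: Exact Chances, a Matroid, and Both Quotas

**Theorem 5.1.** *There is an absolute constant $\beta_0$ with the following property. Let $(N,d)$ be a finite pseudometric space, and let $p$ lie in the base polytope of a matroid on $N$ of rank $k\ge1$. In expected polynomial time, one can draw a basis $X$ such that*

1. *$\Pr[v\in X]=p_v$ for every agent $v$, and*
2. *$X$ always satisfies $\beta_0$-PRF and $\beta_0$-NORP with respect to $p$.*

*Given weights $w\in\mathbb Q^N$, one can also find in deterministic polynomial time a basis satisfying (2) with $\sum_{x\in X}w_x\le\sum_vp_vw_v$.*

Throughout this section we set
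$$\eta=1/32,\qquad\lambda=2^{80},\qquad\beta_0=\lambda^{17}.$$
We delete the agents with $p_v=0$, which does not weaken the conclusion. We rescale so that all positive distances exceed $\beta_0$.

We first build three structures from $d$ and $p$. We then round $p$ subject to these structures, and finally derive the two axioms.

### 5.1 Conflicts, kernels, and groups

**The conflict graph.** Let $r(v)$ be the smallest radius with $p(B(v,r(v)))\ge\eta$. This is a variant of the neighborhood radius of Jung, Kannan and Lutz (2020). We have $|r(u)-r(v)|\le d(u,v)$, and the open ball $B^\circ(v,r(v))$ has mass less than $\eta$.

The *class* of $v$ is $0$ if $r(v)=0$, and otherwise is the power of two $\rho$ with $\rho/2<r(v)\le\rho$. Within each class $\rho$, choose a maximal set of *centers* at pairwise distances greater than $4\rho$. Assign every agent of the class to a center within distance $4\rho$. The agents assigned to one center form a *cell*.

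Divide each cell $C$ into *packets* by starting from singletons, and merging two packets whenever their total mass is at most $\eta$. In the end, at most one packet has mass at most $\eta/2$. Thus $C$ has at most $1+64\,p(C)$ packets.

The graph $H$ joins distinct agents $u,v$ if they share a packet, or if they are *close*, meaning that $3d(u,v)<\min(r(u),r(v))$. The *window* $W(v)$ is the union of $B^\circ(v,r(v))$ and the packet of $v$.

**Lemma 5.2.** *Let $uv$ be an edge of $H$. Then $d(u,v)\le16r(u)$ and $p(W(v))\le2\eta$. If $u$ and $v$ are close, then $W(v)$ contains $u$ and every agent close to $u$.*

*Proof.* A cell of class $\rho$ has diameter at most $8\rho$, which gives the first claim for packet edges. It is immediate for close pairs.

A packet with at least two agents has mass at most $\eta$. If the packet of $v$ is a singleton, then $v$ is close to $u$, so $r(v)>0$ and $W(v)=B^\circ(v,r(v))$. This proves the second claim.

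If $u$ is close to both $v$ and $u'$, then $r(u)\le\frac43r(v)$. Hence $d(v,u')<\frac13r(v)+\frac49r(v)<r(v)$. ∎

**Kernels and hulls.** A *level* is a number $s\in\{1,\lambda,\lambda^2,\dots\}$. An agent $c$ is an *$s$-core* if
$$p(B(c,s))\ge\eta\quad\text{and}\quad p(B(c,\lambda s))<2\,p(B(c,s)).$$
Two $s$-cores cannot have distance in $(2s,(\lambda-1)s]$. Otherwise their $s$-balls would be disjoint, and both would lie in the $\lambda s$-ball of the core whose $s$-ball is lighter.

We process the levels in increasing order. At level $s$, choose a maximal set of $s$-cores at pairwise distances greater than $2s$, and hence greater than $(\lambda-1)s$. For each chosen core $c$, define three sets.

- Its *zone* $Z$ is $B(c,\lambda s/4)$ together with all zones of lower level that meet this ball.
- Its *kernel* $K$ is $B(c,3s)$ together with all zones of lower level that meet this ball.
- Its *hull* $L$ is the set of agents within 9 edges of $K$ in $H$.

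We call $(K,L)$ a *pair* of level $s$, and $L\setminus K$ its *ring*. For $s\ge D(N)$ we have $K=L=N$, so only polynomially many levels need to be computed.

**Lemma 5.3.**

*(a) A pair of level $s$ has $D(L)\le\lambda s/2$, $p(K)\ge\eta$, and $p(B(L,s))<2p(K)$.*

*(b) For every $s$-core $c$, some kernel of level $s$ contains $B(c,s)$.*

*(c) Let $(K',L')$ and $(K,L)$ be different pairs, of levels $s'\le s$. Then $B(L',s')$ is either contained in $K$ or disjoint from $L$.*

*In particular, the kernels and hulls form a laminar family, and the rings are pairwise disjoint.*

*Proof.* We first show by induction that the zones are laminar, and that a zone of level $s$ has diameter at most $\lambda s$. Zones of lower level have diameter at most $s$, so $K\subseteq B(c,4s)$ and $K\subseteq Z\subseteq B(c,\lambda s/4+s)$. This bounds the diameter, and shows that zones of level $s$ are disjoint.

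Suppose a lower zone $Z'$ meets $Z$. Then it meets $B(c,\lambda s/4)$, or it is nested with a lower zone that does. In either case $Z'\subseteq Z$, which completes the induction. The same argument shows that a lower zone meeting $K$ is contained in $K$.

Now put $g(u)=d(u,c)+s$. Since $r(c)\le s$, we have $r(u)\le g(u)$. By Lemma 5.2, $g$ grows by a factor of at most 17 along an edge of $H$. We have $g\le5s$ on $K$, and therefore $g\le6\cdot17^9s$ on $B(L,s)$. Since $6\cdot17^{18}<\lambda/4$,
$$\text{every agent within 9 edges of }B(L,s)\text{ lies in }B(c,\lambda s/4)\subseteq Z.\tag{1}$$

Part (a) follows from (1) and the definition of a core. Part (b) holds because every $s$-core is within distance $2s$ of a chosen one.

For (c), the zone $Z'$ of the first pair is contained in $K$ or disjoint from $K$. In the first case, $B(L',s')\subseteq K$ by (1). In the second case, (1) shows that no agent of $B(L',s')$ is within 9 edges of $K$. ∎

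**Groups.** Call a pair *heavy* if $p(K)\ge1$, and *light* otherwise. The *blocks* are the maximal light hulls, together with a singleton for each agent in no light hull. They partition $N$, and each has mass less than 2.

Two agents are in the same *region* if they lie in the same heavy kernels and the same heavy hulls. A heavy hull cannot lie in a light kernel. So by Lemma 5.3(c), a light hull that meets a heavy hull lies in the kernel of the latter. Hence every block lies in one region.

Repeatedly find a ball of smallest radius that contains unused blocks of total mass at least 4, all from one region. Make a minimal such collection of blocks into a *group*, and stop when no such ball exists. The groups are disjoint, their masses lie in $[4,6)$, and the radii used are nondecreasing. For every group $G$ and pair $(K,L)$, the construction gives
$$L\subseteq G,\quad\text{or}\quad G\cap L=\emptyset,\quad\text{or}\quad G\subseteq K,\quad\text{or}\quad G\subseteq L\setminus K.\tag{2}$$

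Call $X\subseteq N$ *good* if it is independent in $H$, meets every group, and satisfies
$$|X\cap K|\le\lceil p(L)\rceil\quad\text{and}\quad|X\cap L|\ge\lfloor p(K)\rfloor$$
for every pair $(K,L)$.

### 5.2 Rounding to a good basis

Let $z$ be a point of the base polytope, and let $H_z$ be the subgraph of $H$ induced by its support. In this subsection, *components* are those of $H_z$. We use the following notation.

- $U_z$ is the set of non-isolated vertices of $H_z$.
- $\operatorname{in}_z(E)$ is the union of the components contained in $E$.
- $\operatorname{hit}_z(E)$ is the union of the components meeting $E$.

A group $G$ is *settled* if $z(\operatorname{in}_z(G))\ge1$.

For a maximal independent set $I$ of $H_z$, let $Q(z,I)$ consist of the points $y$ of the base polytope that agree with $z$ on its integral coordinates and satisfy
$$
\begin{aligned}
y(W(v)\cap U_z)&\le2\eta&&\text{for each vertex }v\notin I\text{ of }H_z,\\
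y(L\cap\operatorname{hit}_z(K))&\le\lceil p(L)\rceil&&\text{for each pair }(K,L),\\
y(K\cup\operatorname{in}_z(L))&\ge\lfloor p(K)\rfloor&&\text{for each pair }(K,L),\\
y(\operatorname{in}_z(G))&\ge1&&\text{for each settled group }G,\\
y(G)&\ge4&&\text{for each unsettled group }G.
\end{aligned}
$$

> **Algorithm 1** (forms a good basis)
>
> 1. Set $z\leftarrow p$, and let $I$ be a maximal independent set of $H$.
> 2. While $z$ is not integral:
>    - Write $z$ as a convex combination of vertices of $Q(z,I)$, and replace $z$ by a vertex drawn according to the coefficients.
>    - Remove from $I$ the agents with $z_v=0$, and extend $I$ to a maximal independent set of $H_z$.
> 3. Return the support $X$ of $z$.

**Lemma 5.4.** *Initially and after every iteration, $z\in Q(z,I)$. Settled groups remain settled.*

*Proof.* The initial point satisfies the window constraints by Lemma 5.2, since vertices outside $I$ are not isolated. It satisfies the other constraints by construction.

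As the support shrinks, components can only split. Thus $U_z$ and $\operatorname{hit}_z(K)$ shrink, while an agent of $\operatorname{in}_z(E)$ stays in that set unless its value becomes zero. Likewise, an agent leaves $I$ only when its value becomes zero, so no window constraint is added. The new point therefore satisfies the updated version of each old constraint, and settled groups remain settled. A newly settled group satisfies its constraint by definition. ∎

**Lemma 5.5.** *Suppose $z\in Q(z,I)$. Then $z_v\le2\eta$ for all $v\in U_z$. Every component $C$ with at least two vertices has $z(C)\le|I\cap C|/8$.*

*Proof.* A vertex outside $I$ lies in its own window. Now let $u\in I\cap U_z$. All its neighbors in $H_z$ lie outside $I$, so their windows are constrained. The window of one close neighbor contains $u$ and all its close neighbors, by Lemma 5.2. The window of one packet neighbor contains the whole packet of $u$.

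Hence $z_u\le2\eta$, and $u$ together with its neighbors has value at most $4\eta=1/8$. As $I$ is maximal, these neighborhoods cover $C$. ∎

The next lemma is the key step.

**Lemma 5.6.** *If $z\in Q(z,I)$ is not integral, then $z$ is not a vertex of $Q(z,I)$.*

*Proof.* Let $F$ be the set of fractional coordinates. By Lemma 5.5, $F$ contains $U_z$ and is a union of components. We show that the tight constraints, restricted to $F$, have rank less than $|F|$.

Call a pair *crossed* if some component meets $K$ and is not contained in $L$. Let $c$ be the number of crossed pairs, and $g$ the number of unsettled groups. On the support of $z$, the two constraints of an uncrossed pair concern the sets $\operatorname{hit}_z(K)\subseteq\operatorname{in}_z(L)$.

*Layers.* We claim that these sets, together with the sets $\operatorname{in}_z(G)$, are laminar. Hulls and groups are laminar by Lemma 5.3 and (2), and $\operatorname{in}_z$ preserves inclusion and disjointness. Next, fix an uncrossed pair $(K,L)$. Any hull or group $E$ satisfies $E\subseteq K$, $E\supseteq L$, or $E\cap K=\emptyset$. Accordingly, $\operatorname{in}_z(E)$ is contained in, contains, or avoids $\operatorname{hit}_z(K)$. Finally, for another uncrossed pair of no higher level, $\operatorname{hit}_z(K')\subseteq\operatorname{in}_z(L')$ is contained in or avoids $\operatorname{hit}_z(K)$, by Lemma 5.3(c). This proves the claim.

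Take the sets in this family whose constraints are tight, intersect them with $F$, and add $F$ itself. Partition $F$ into *layers*, putting two agents in the same layer if they belong to the same members of this family. Let $\ell$ be the number of layers. By laminarity, each layer is a member minus a disjoint union of smaller members. So each layer $T$ is a union of components, and $z(T)$ is an integer.

Write $j_T=|I\cap U_z\cap T|$. Lemma 5.5 gives $z(T\cap U_z)\le j_T/8$.

*Charging the crossed pairs.* For each crossed pair, choose a component that meets $K$ and leaves $L$, and charge the pair to the layer of this component. The component has vertices at distances 2, 5 and 8 from $K$ in $H$. Each of them belongs to $I$ or has a neighbor in $I$. So the component contains members of $I$ at distances in $[1,3]$, $[4,6]$ and $[7,9]$ from $K$, all in the ring. Since rings are disjoint, the number $c_T$ of pairs charged to $T$ is at most $j_T/3$.

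*Charging the unsettled groups.* An unsettled group $G$ has value more than 3 in components that meet $G$ but are not contained in it. These components lie in $U_z$, and we claim that they occupy at most three layers.

None of them lies in $\operatorname{in}_z(G')$ for any group $G'$. Consider an uncrossed pair and the four cases of (2). In the first two cases, none of them lies in $\operatorname{in}_z(L)$. In the third, all of them lie in $\operatorname{hit}_z(K)$. The fourth case occurs for at most one pair, because rings are disjoint. The two nested sets of that pair split the components into at most three parts, as claimed.

We charge $G$ to a layer $T$ with $z(G\cap T\cap U_z)\ge1$. Groups are disjoint, so the number $g_T$ of groups charged to $T$ is at most $j_T/8$.

*Counting.* Every isolated vertex of $T$ belongs to $I$ and has value less than 1. Since $T$ is nonempty,
$$z(T)+2c_T+g_T\le z(T\setminus U_z)+\left(\tfrac18+\tfrac23+\tfrac18\right)j_T<|I\cap T|.$$
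The first and last quantities are integers, so they differ by at least 1. Summing over the layers gives
$$z(F)+2c+g+\ell\le|I\cap F|.\tag{3}$$

The tight matroid constraints are spanned by a chain. Each difference of consecutive sets in the chain either misses $F$, or meets $F$ in a set of positive integer value. Restricted to $F$, these constraints therefore span a space of dimension at most $z(F)$. This space and the span of the layers both contain $\mathbf 1_F$.

There are $|F\setminus I|$ window constraints. By (3), the total rank is at most
$$|F\setminus I|+2c+g+\ell+z(F)-1\le|F|-1.\qquad∎$$

**Lemma 5.7.** *Algorithm 1 stops within $2n$ iterations. It returns a good basis $X$ with $\Pr[v\in X]=p_v$ for all $v$.*

*Proof.* Suppose that an iteration makes no new coordinate integral and settles no new group. Then $I$ and $Q(z,I)$ are unchanged, and the new point is a fractional vertex, contradicting Lemma 5.6. So there are at most $2n$ iterations. Each preserves the expectation of $z$.

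At the end, $U_z=\emptyset$ by Lemma 5.5, so $X$ is independent in $H$. All components are singletons, and the constraints of $Q(z,I)$ give the remaining conditions. ∎

### 5.3 Good sets satisfy both axioms

Fix a good set $X$. We first prove both quotas up to a constant factor in the number of seats. The upper bound requires counting cells over arbitrarily many classes, for which we use the following lemma. Let $\Gamma=4\lambda^2=2^{162}$.

**Lemma 5.8.** *Let $R\subseteq N$. For each power of two $\rho$, let $C_\rho$ be a set of agents at pairwise distances greater than $4\rho$. Suppose that each $c\in C_\rho$ has $B(c,\Gamma\rho)\subseteq R$, and that both $B(c,\rho)$ and $E_c=B(c,\Gamma\rho)\setminus B(c,4\rho)$ have mass at least $\eta$. Then $\sum_\rho|C_\rho|\le330\,p(R)/\eta$.*

*Proof.* Define
$$f(\sigma)=\min_{Y\subseteq N}\bigl(\eta|Y|+p(R\setminus B(Y,\sigma))\bigr).$$
This function is nonincreasing, with values in $[0,p(R)]$.

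Fix $\rho$ and a set $Y$ attaining $f(\rho)$. Put a charge of $\eta$ on each agent of $Y$, and a charge of $p_v$ on each $v\in R\setminus B(Y,\rho)$. If $E\subseteq R$ has mass at least $\eta$, then $B(E,\rho)$ carries charge at least $\eta$. Indeed, either it meets $Y$, or every agent of $E$ is charged.

Choose a maximal $C'\subseteq C_\rho$ at pairwise distances greater than $4\Gamma\rho$, and let $\Omega=B(C',5\Gamma\rho)$. The balls $B(c,2\rho)$ for $c\in C_\rho$ are disjoint subsets of $\Omega$. So are the $2|C'|$ sets $B(c,2\rho)$ and $B(E_c,\rho)$ for $c\in C'$. Hence $\Omega$ carries charge at least $\eta\max(|C_\rho|,2|C'|)$.

At radius $6\Gamma\rho$, the set $(Y\setminus\Omega)\cup C'$ covers both $\Omega$ and $B(Y,\rho)$. Since $6\Gamma<2^{165}$,
$$f(2^{165}\rho)\le f(\rho)-\eta\max(|C_\rho|,2|C'|)+\eta|C'|\le f(\rho)-\tfrac\eta2|C_\rho|.$$
Summed over all powers of two, the differences $f(\rho)-f(2^{165}\rho)$ telescope to at most $165\,p(R)$. ∎

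**Lemma 5.9.** *Let $S\subseteq X$ with $|S|\ge2$, let $x_0\in S$, and put $t=\max(D(S),1)$ and $R=B(x_0,65t)$. Then $p(R)\ge\eta$ and $|S|\le2^{14}p(R)$.*

*Proof.* Distinct $x,y\in S$ are not close, so $\min(r(x),r(y))\le3t$. Thus $r(x)\le4t$ for every $x\in S$, which gives $p(R)\ge\eta$.

A cell meeting $S$ has class $\rho<8t$. It lies in $R$, and its center $c$ is within distance $33t$ of $x_0$. If $0<\rho\le t/\Gamma$, let $s$ be the least level with $s\ge4\rho$. Since $\rho>1$, we have $\lambda s\le\Gamma\rho\le t$. We divide the cells meeting $S$ into three types.

*Type 1: $\rho=0$ or $\rho>t/\Gamma$.* There are at most 166 such classes. Within one class, the balls $B(c,\rho)$ are disjoint subsets of $R$, each of mass at least $\eta$. So there are at most $166\,p(R)/\eta$ cells of this type.

*Type 2: $0<\rho\le t/\Gamma$, and $c$ is not an $s$-core.* Since $p(B(c,s))\ge\eta$, the set $B(c,\lambda s)\setminus B(c,s)$ has mass at least $\eta$. It is contained in $E_c$, and $B(c,\Gamma\rho)\subseteq R$. By Lemma 5.8, there are at most $330\,p(R)/\eta$ cells of this type.

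*Type 3: $0<\rho\le t/\Gamma$, and $c$ is an $s$-core.* The cell lies in a kernel $K$ of level $s$. This kernel meets $S$ and has diameter at most $t$, so it lies in $R$. By Lemma 5.3(a),
$$|X\cap K|\le\lceil p(L)\rceil\le2p(K)+1\le34\,p(K).$$
The maximal such kernels are disjoint, so cells of this type contain at most $34\,p(R)$ members of $X$.

Each packet contains at most one member of $X$, and a cell $C$ has at most $1+64\,p(C)$ packets. Therefore
$$|S|\le(496\cdot32+64+34)\,p(R)<2^{14}p(R).\qquad∎$$

**Lemma 5.10.** *For every agent $x_0$ and every $t>0$,*
$$p(B(x_0,t))\le10\,|X\cap B(x_0,5\lambda t)|+12.$$

*Proof.* Let $R=B(x_0,t)$ and $m=|X\cap B(x_0,5\lambda t)|$. We may assume that $p(R)\ge2$. Call a pair *small* if its level is less than $2t$, and *large* otherwise. A small hull has diameter at most $\lambda t$.

If the hull $L$ of a large pair of level $s$ meets $R$, then $R\subseteq B(L,s)$. This has two consequences.

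- The pair is heavy, by Lemma 5.3(a). So every block meeting $R$ is a singleton or a small hull, and lies in $B(x_0,2\lambda t)$.
- Take such a pair of lowest level, if there is one. By Lemma 5.3(c), every other large pair has $R$ inside its kernel or outside its hull. So the large pairs split $R$ into at most three parts.

Let $R_1$ be the part of $R$ covered by small heavy hulls. The maximal such hulls meeting $R$ are disjoint and lie in $B(x_0,2\lambda t)$. Each contains at least $\lfloor p(K)\rfloor\ge p(K)/2\ge p(L)/4$ members of $X$. Hence $p(R_1)\le4m$.

The set $R\setminus R_1$ meets at most three regions. Once all groups with radius at most $2\lambda t$ have been formed, the unused blocks meeting $R$ have mass less than 4 in each region. These groups therefore cover all of $R\setminus R_1$, except for mass at most 12. Each of them that meets $R$ lies in $B(x_0,5\lambda t)$, has mass less than 6, and contains a member of $X$. Hence $p(R\setminus R_1)\le6m+12$. ∎

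*Proof of Theorem 5.1.* Let $X$ be good, and let $S\subseteq N$ be nonempty. Choose $x_0\in S$, and put
$$t=\max(D(S),1),\qquad R=B(x_0,65t),\qquad S^+=B(S,\beta_0D(S)).$$
Since positive distances exceed $\beta_0$, we have $B(x_0,\beta_0t)\subseteq S^+$, even when $D(S)=0$. Let $s$ be the least level with $s\ge65t$. Then $5\lambda^{15}s<325\lambda^{16}t<\beta_0t$.

First suppose that $x_0$ is a core at one of the levels $s,\lambda s,\dots,\lambda^{13}s$. Lemma 5.3 gives a pair with $S\subseteq K\subseteq L\subseteq S^+$. Since $X$ is good, we have $|X\cap S|\le\lceil p(S^+)\rceil$ and $|X\cap S^+|\ge\lfloor p(S)\rfloor$, as required.

Now suppose that $x_0$ is a core at none of these levels. The PRF condition is trivial unless $p(S)\ge1$. The NORP condition is trivial unless $S\subseteq X$ and $|S|\ge2$. In both remaining cases $p(R)\ge\eta$, so the mass around $x_0$ at least doubles at each of the 14 levels:
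$$p(B(x_0,\lambda^{14}s))\ge2^{14}p(R).$$
For NORP, Lemma 5.9 now gives $|S|\le p(S^+)$. For PRF, Lemma 5.10 with radius $\lambda^{14}s$ gives
$$|X\cap S^+|\ge\frac{2^{14}p(S)-12}{10}\ge p(S).$$

Together with Lemma 5.7, this proves both properties of the theorem. The polytopes $Q(z,I)$ have coefficients in $\{0,1\}$, and their right-hand sides are multiples of $1/16$ bounded by $n$. Their vertices therefore have polynomial size, and each iteration takes expected polynomial time.

For the deterministic version, move in each iteration to a vertex of $Q(z,I)$ minimizing $\sum_vw_vy_v$. The weight never increases, and the proofs that the algorithm stops with a good basis are unchanged. ∎

## 6 Low-Cost Committees by Lot

We now return to $p_v=k/n$.

**Theorem 6.1.** *Every instance has an equal-chance lottery in which every committee satisfies exact PRF and $\beta_0$-NORP. Its expected cost is at most $2\operatorname{cost}(\mathrm{OPT})$. Given the sets $P_i$ of Lemma 4.2, one can sample it in expected polynomial time, and find one such committee of cost at most $2\operatorname{cost}(\mathrm{OPT})$ in polynomial time.*

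*Proof.* Apply Theorem 5.1 to the matroid of Lemma 4.2, and use Lemma 4.1. For the deterministic claim, take $w_x=\sum_vd(v,x)$. ∎

The factor 2 cannot be improved, even under $\alpha$-PRF alone for any finite $\alpha$ (Jerrett and Anshelevich, 2025, Proposition 4.1). By Lemma 4.1, the same lottery is a 2-approximation in expectation for every $\ell$-centrum objective, that is, for the sum of the $\ell$ largest values $a_X(v)$. When $k$ divides $n$, the sets $P_i$ are those of their minimum-diameter algorithm, which runs in polynomial time in the Euclidean plane.

**Theorem 6.2.** *For every partition of $N$ into strata, one can sample in expected polynomial time an equal-chance lottery with the following properties. Every committee gives each stratum $P$ either $\lfloor p(P)\rfloor$ or $\lceil p(P)\rceil$ seats, and satisfies $\beta_0$-PRF and $\beta_0$-NORP. The expected cost is at most $2\operatorname{cost}(\mathrm{OPT})$.*

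*Proof.* The committees meeting the stratum quotas are the bases of a generalized partition matroid. Its base polytope is given by these quotas, $y(N)=k$ and $0\le y\le1$, so it contains $p$. Apply Theorem 5.1 and Lemma 4.1. ∎

If NORP is not required, the minimum-diameter computation can be avoided.

**Proposition 6.3.** *In every pseudometric, a PRF committee of cost at most $2\operatorname{cost}(\mathrm{OPT})$ can be found in polynomial time.*

*Proof.* Order the agents by nondecreasing $w_x=\sum_vd(v,x)$, and give each a budget of $k/n$. Increase $\delta$ through the pairwise distances, starting at 0. Call $x$ *eligible* if it has positive budget, and $x$ and the later agents of $B(x,\delta)$ have total budget at least 1. While some $x$ is eligible, select it and charge these agents a total of 1, exhausting the budget of $x$ first.

After radius $D(S)$ has been processed, a set $S$ has budget less than 1. Otherwise its earliest member with positive budget would be eligible. So at least $\lfloor p(S)\rfloor$ representatives have charged $S$ from distance at most $D(S)$, which is PRF. Taking $S=N$ shows that exactly $k$ distinct agents are selected.

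Each representative $x$ charges only agents $v$ with $w_v\ge w_x$. Hence $\operatorname{cost}(X)\le\frac kn\sum_vw_v$. This is the expected cost of an equal-chance lottery, so Lemma 4.1 applies. ∎

## 7 Conclusion

We showed that exact selection probabilities and an arbitrary matroid constraint are compatible with lower and upper quotas throughout a metric space, up to a constant factor in the distances. As a consequence, a committee can be drawn by lot with exact PRF, bounded over-representation, and the optimal cost factor.

The main open question is whether Theorem 6.1 holds with $\beta_0=1$. This would show that exact PRF and exact NORP together cost only a factor of 2. A moderate value of $\beta_0$ would already be useful, as would a polynomial-time version of Theorem 6.1 for general metrics.

## References

- R. Aharoni, E. Berger and R. Ziv (2007). Independent systems of representatives in weighted graphs. *Combinatorica* 27.
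- H. Aziz, B. Lee, S. Morota Chu and J. Vollen (2023). Proportionally representative clustering. arXiv preprint.
- N. Bansal (2019). On a generalization of iterated and randomized rounding. *STOC*.
- A. Baychkov, M. Lackner, J. Maly, O. Nardi and J. Peters (2026). Beyond lower quota: avoiding overrepresentation in multi-winner voting. arXiv:2606.19968.
- E. Budish, Y.-K. Che, F. Kojima and P. Milgrom (2013). Designing random allocation mechanisms: theory and applications. *American Economic Review* 103.
- C. Chekuri, J. Vondrák and R. Zenklusen (2010). Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*.
- X. Chen, B. Fain, L. Lyu and K. Munagala (2019). Proportionally fair clustering. *ICML*.
- B. Cookson, E. Deltl and Y. Oh (2026). Optimally selecting representative agents from a metric space. arXiv:2608.29097.
- S. Ebadian and E. Micha (2025). Boosting sortition via proportional representation. arXiv:2406.00913.
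- A. Graf, D. Harris and P. Haxell (2021). Algorithms for weighted independent transversals and strong colouring. *SODA*.
- A. Grafström, N. Lundström and L. Schelin (2012). Spatially balanced sampling through the pivotal method. *Biometrics* 68.
- G. Grimmett (2004). Stochastic apportionment. *American Mathematical Monthly* 111.
- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- C. Jerrett and E. Anshelevich (2025). Low cost, fair, and representative committees in a metric space. arXiv preprint.
- C. Jung, S. Kannan and N. Lutz (2020). Service in your neighborhood: fairness in center location. *FORC*.
- L. Kellerhals and J. Peters (2024). Proportional fairness in clustering: a social choice perspective. *NeurIPS*.
- T. Király, L. C. Lau and M. Singh (2008). Degree bounded matroids and submodular flows. *IPCO*.

## Appendix A: Other Fairness Concepts

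Let $R(S)=\min_{c\in N}\max_{v\in S}d(c,v)$. A committee satisfies *$\alpha$-mJR* (metric Justified Representation) if it meets $B(S,\alpha R(S))$ whenever $|S|\ge n/k$. Since $D(S)\le2R(S)$, the committees of Theorem 6.1 satisfy 2-mJR. Exact mJR is not compatible with any finite approximation of NORP.

**Proposition A.1.** *If $\beta\ge1$ and $1\le\alpha<1+1/\beta$, then some instance has no committee satisfying both $\alpha$-mJR and $\beta$-NORP.*

*Proof.* Choose $t$ with $\alpha-1<t<1/\beta$. Take a tree with two hubs at distance $t$, and attach 11 leaves to each hub by edges of length 1. Put one agent at each vertex and let $k=3$, so that $n/k=8$.

Each hub has a set $S$ of 8 unselected leaves, and $R(S)=1$. The hub is the only agent outside $S$ within distance $\alpha$ of $S$. So $\alpha$-mJR forces both hubs into the committee. Only the hubs themselves lie within distance $\beta t$ of this pair, whereas $\beta$-NORP requires more than 8 agents. ∎

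The case $\alpha=\beta=1$ contradicts the mJR claim in the main theorem of Jerrett and Anshelevich (2025). Their proof uses the ball around the center of $S$, but their algorithm stops growing that ball once the center is covered. The example does not affect their guarantees for PRF, NORP and cost.
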